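# The Average Effective Resistance of the Largest Component of Sparse Sampled Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies effective resistances in a random graph whose edges are drawn independently. Regard the edge probabilities as the conductances of a connected network, and suppose that its effective resistances are at most $\varepsilon$ across edges and at most $D\ge\varepsilon$ between any two vertices. Our only assumption is that $\varepsilon\log(eD/\varepsilon)$ is below an absolute constant. We show that the expected resistance between two vertices, counted on the event that they are connected, is $1+O(\varepsilon)$ times their resistance in the network. Consequently, the average effective resistance of the entire largest component matches that of the network, with relative error $O(\sqrt\varepsilon)$ in probability. No constant depends on the number of vertices, no spectral gap is needed, and the sampled graph may be disconnected. As a condition on $\varepsilon$ and $D$, the assumption is optimal up to the constant.

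## 1 Introduction

Large networks are often known only through a statistical model, so it matters which of their properties can be computed from the model alone. One such property is the average effective resistance, a normalization of the Kirchhoff index, which measures the performance of random walks, consensus algorithms and distributed estimators. It is an average of inverse Laplacian eigenvalues, and is therefore sensitive to the most weakly connected parts of a graph.

Vizuete, Garin and Frasca [1] approximated this quantity for dense graphs sampled from a piecewise Lipschitz graphon that is bounded away from zero. They left open the problem of finding tools for sparse graphs. Two difficulties arise there. First, a sparse model may have spatial structure and no spectral gap, in which case the degrees need not determine the resistances. The natural approximation is then the resistance in the *expected network*, whose conductances are the edge probabilities. Second, a graph with $N$ vertices and degrees well below $\log N$ typically has isolated vertices and weakly attached pieces. One must pass to the largest component and show that these pieces contribute little.

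Let $\varepsilon$ bound the resistances across the edges of the expected network. Matrix concentration [3], [4] approximates all resistances simultaneously when $\varepsilon\log N$ is small, a regime in which the sampled graph is connected with high probability. More precise results exist for specific models, including neighborhood graphs [5] and Erdős–Rényi graphs [6], [7]. For general networks with conductances bounded above and below, fluctuations were studied in [8]. Percolation theory provides statements that do not involve $N$: conditions for the existence of infinite clusters [9], [10], [11], and their transience on transient transitive graphs [12], [13]. These statements do not identify the value of a resistance.

The objective of this paper is to show that $\log N$ can be replaced by $\log(eD/\varepsilon)$, where $D$ bounds all resistances of the expected network. When $\varepsilon\log(eD/\varepsilon)$ is small, we approximate the resistance between any two given vertices (Theorem 1) and the average effective resistance of the largest component, with no vertex discarded (Theorem 2). The resistances themselves may be exponentially large in $1/\varepsilon$. For the lattice-based models of Section 4, it suffices that the degrees exceed a constant in dimension three or more, and a multiple of $\log\log N$ in dimension two.

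The proof joins the expected network to the sampled graph through a family of nonlinear networks, in which the state of an edge matters only when its voltage exceeds a threshold. Along this family, we show that large voltages rarely build up across missing edges. For this step we adapt two ideas of Easo, Severo and Tassion [10]: describing a cut by the range of a random walk, and constructing a covering walk from two random spanning trees.

Section 2 collects the preliminaries. Section 3 states and proves the main results. Section 4 gives examples, including one that shows the optimality of the assumption, and Section 5 concludes.

## 2 Networks and Sampled Graphs

### 2.1 Networks: basic notations

Let $(V,E)$ be a finite connected graph with $N\ge2$ vertices. Orient its edges arbitrarily and put $\nabla f_e=f(x)-f(y)$ for $e=xy$. A *network* is a function $c:E\to[0,\infty)$, and its Laplacian matrix is $\mathcal L_c$. We write $c(F)$ for the weight of a set of edges, $c(A,A')$ for the weight of the edges between two vertex sets, and $\partial A$ for the edge boundary of $A$. The energy and the effective resistance are
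$$
\mathcal E_c(f)=\sum_e c_e(\nabla f_e)^2,\qquad R_c(s,t)=\sup_f\{2(f(s)-f(t))-\mathcal E_c(f)\}.
$$
We write $R_c(e)$ for the resistance between the endpoints of $e$. For a connected network,
$$
R^{\rm ave}(c):=\frac1{2N^2}\sum_{s,t}R_c(s,t)=\frac1N\sum_{i=2}^N\frac1{\lambda_i(\mathcal L_c)}.
$$

We use standard facts from [2]. Resistances decrease when conductances increase. If $v$ is the potential of a unit current from a vertex to a grounded set, then reciprocity and the maximum principle give the first of the inequalities
$$
|\nabla v_e|\le R_c(e),\qquad c(\partial A)\ge 1/R_c(e)\quad\text{for } e\in\partial A. \tag{1}
$$
The second follows by testing with the indicator of $A$.

### 2.2 Sampled Graphs

Given $p:E\to(0,1]$, let $\omega_e$ be independent Bernoulli variables with means $p_e$. An edge is *open* if $\omega_e=1$ and *closed* otherwise. The sampled graph $G$ consists of the open edges, and $G^*$ is its largest component, with ties broken arbitrarily. We write $s\leftrightarrow t$ if $s$ and $t$ are connected in $G$.

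**Definition 2.1 (Admissible probabilities).** For $0<\varepsilon\le D$, we call $p$ *$(\varepsilon,D)$-admissible* if
$$
\max_{e\in E}R_p(e)\le\varepsilon,\qquad \max_{s,t}R_p(s,t)\le D,\qquad \varepsilon\log(eD/\varepsilon)\le c_0,
$$
where $c_0>0$ is a small absolute constant, fixed in the proof.

### 2.3 Stopping Sets

A random set $F=F(\omega)\subseteq E$ is a *stopping set* if $F(\omega')=F(\omega)$ whenever $\omega'$ agrees with $\omega$ on $F(\omega)$. This is a discrete analogue of a local set [17], and $F$ need not come from a sequential exploration.

A value of the pair $(F,\omega|_F)$ is called a *leaf*. Each leaf is an event that prescribes exactly the edges of $F$, so conditionally on the leaf the other edges keep their product law. The event $\{e\in F\}$ does not depend on $\omega_e$, and hence $\mathbb E\,\omega(F)=\mathbb E\,p(F)$.

## 3 Main results on effective resistance

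### 3.1 Pairwise and average resistances

**Theorem 1.** *There are absolute constants $c_0,C>0$ with the following property. If $p$ is $(\varepsilon,D)$-admissible and $s\ne t$, then $\mathbb P(s\not\leftrightarrow t)\le e^{-c_0/\varepsilon}$ and*
$$
1-2e^{-c_0/\varepsilon}\le\mathbb E\left[\frac{R_\omega(s,t)}{R_p(s,t)};\,s\leftrightarrow t\right]\le1+C\varepsilon, \tag{2}
$$
$$
\mathbb E\left[\,\left|\frac{R_\omega(s,t)}{R_p(s,t)}-1\right|;\,s\leftrightarrow t\right]\le C\sqrt\varepsilon. \tag{3}
$$

**Theorem 2.** *If $p$ is $(\varepsilon,D)$-admissible, then each vertex lies in $G^*$ with probability at least $1-2e^{-c_0/\varepsilon}$, and for $0<\tau<1$,*
$$
\mathbb P\left(\left|\frac{R^{\rm ave}(G^*)}{R^{\rm ave}(p)}-1\right|>\tau\right)\le\frac{C\sqrt\varepsilon}{\tau}.
$$

**Remark 1.** The triangle inequality always allows $D=N\varepsilon$, so the theorems include the regime in which $\varepsilon\log N$ is small. The control of expectations in Theorem 1 is essential for Theorem 2. An estimate in probability would allow a few very large resistances to dominate the average.

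We now fix the notation for the proofs. Let $\rho>0$ be a small absolute constant, subject to finitely many requirements of the form $\log(1/\rho)\ge C$. From now on, constants $C$ do not depend on $\rho$, while constants $C_\rho$ may. Put
$$
L=\rho/(2\varepsilon),\qquad \Delta=e^L.
$$
By choosing $c_0$ after $\rho$, we may assume that $L$ is as large as we wish, that $\Delta\ge1/\rho$, and that $D/\varepsilon\le\Delta^{1/2}$. Every network $c\ge\rho p/2$ on $E$ then satisfies
$$
R_c(e)\le1/L\quad(e\in E),\qquad R_c(x,y)\le\Delta/L\quad(x,y\in V). \tag{4}
$$

To use both bounds at once, define
$$
\varrho(z)=\min\{|z|,\Delta z^2\},\qquad\mathcal H_c(f)=\sum_ec_e\,\varrho(\nabla f_e).
$$
Pair $\nabla f$ with the unit current from $x$ to $y$. Using (1) where $|\nabla f_e|>1/\Delta$ and Cauchy–Schwarz elsewhere, we get $f(x)-f(y)\le \mathcal H_c(f)/L+(\mathcal H_c(f)/L)^{1/2}$. Thus
$$
\max f-\min f\ge1\quad\Longrightarrow\quad\mathcal H_c(f)\ge L/4. \tag{5}
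$$

### 3.2 Covering by random loops

In this subsection $c\ge\rho p/2$ is a deterministic network. We construct a measure on vertex sets that has bounded mass at each vertex, yet gives substantial weight to covering prescribed points inside a prescribed region.

Consider the continuous-time walk with jump rates $c_e$ and its loop measure $\mu=\int_0^\infty\frac{d\tau}{\tau}\sum_xP_x(\,\cdot\,;X_\tau=x)$, as in [14]. Let $\ell_x$ be the time that a loop spends at $x$, and let $\mathcal L_\Omega$ be the principal submatrix of $\mathcal L_c$ on $\Omega$. We identify functions with diagonal matrices. If $v,v'\ge0$ and $\mathcal L_\Omega+v-v'$ is positive definite, the Feynman–Kac formula gives
$$
\int_{\text{loops in }\Omega}e^{-\langle v,\ell\rangle}\big(e^{\langle v',\ell\rangle}-1\big)\,d\mu=-\log\det\big(I-(\mathcal L_\Omega+v)^{-1}v'\big). \tag{6}
$$

Given a loop, select each vertex $x$ independently with probability $\frac12\ell_xe^{-\ell_x/2}$. Let $\nu_c$ be the resulting measure on nonempty vertex sets, plus a unit mass on each singleton. Differentiating (6) with $\Omega=V$ and $v=\frac12\mathbf 1_x$ gives $\int\ell_xe^{-\ell_x/2}d\mu=2$. Therefore
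$$
\nu_c\{A:x\in A\}=2\qquad(x\in V). \tag{7}
$$

Now let $\Omega\ne V$, and extend functions on $\Omega$ by zero. A family of *marks* is a finite family $(x_a)_{a\in U}$ in $\Omega$, with repetitions allowed. For $I\subseteq U$, let $\pi_I(x)$ be the number of marks of $I$ at $x$.

**Lemma 1.** *Let $K=(\mathcal L_\Omega+v)^{-1}$ with $v\ge0$. Put $g_I=K\pi_I$, $g=g_U$ and $\chi_I=g_I/g$, with $0/0=0$. Let $Q_I=\sum_{a\in I,\,b\notin I}K(x_a,x_b)$. Then*
$$
\sum_{e=xy}c_e\,g(x)g(y)(\nabla\chi_I)_e^2\le Q_I,\qquad g_I(x)\big(g(x)-g_I(x)\big)\le K(x,x)\,Q_I.
$$

*Proof.* Expanding the squares shows that the sum equals $\langle g_I,\pi_I\rangle-\langle g\chi_I^2,\pi_U\rangle$. This is at most $\langle\pi_I,g(1-\chi_I)\rangle=Q_I$. For the second inequality, sum the bound $K(x_a,x)K(x,x_b)\le K(x,x)K(x_a,x_b)$, which follows from the strong Markov property. ∎

The function $(\mathcal L_\Omega+\pi_U)^{-1}\pi_U$ is the probability that a walk, stopped at rate $\pi_U$, is stopped before it leaves $\Omega$. It is at most one, and it increases when marks are added.

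**Lemma 2.** *Every $B\subseteq\Omega$ contains a family $U$ of marks such that:*

*(a) $(\mathcal L_\Omega+\pi_U)^{-1}\pi_U\ge\Delta^{-3}$ on $B$;*

*(b) if $v:V\to[0,1]$ vanishes outside $\Omega$, then at most $C\mathcal H_c(v)/L$ marks have $v(x_a)\ge1/2$.*

*Proof.* Put $c'=c/L$ and $k_a=L\,\mathcal L_\Omega^{-1}\mathbf 1_{x_a}$. By (1) and (4), we have $0\le k_a\le\Delta$ and $|\nabla k_a|\le1$. Choose marks in $B$ that maximize $|U|/\Delta-\sum_{a<b}k_a(x_b)$. A maximizer exists because repeated marks incur a quadratic cost. Adding or removing one mark shows that
$$
\sum_ak_a\ge1/\Delta\ \text{ on }B,\qquad\sum_{b\ne a}k_b(x_a)\le1/\Delta .
$$
Hence $(\mathcal L_\Omega+\pi_U)\sum_ak_a\le3\Delta\pi_U$, which proves (a).

For (b), keep only the $n$ marks with $v(x_a)\ge1/2$. Put $\psi=\sum_a k_a$, $\chi_a=k_a/\psi$ and $Q=\sum_{a\ne b}k_a(x_b)$. Then $Q\le n/\Delta$ and $\mathcal E_{c'}(\psi)\le2n\Delta$. For an edge with endpoints $x,y$ such that $\psi(y)\le\psi(x)$, set
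$$
r_e^2=\sum_a(\nabla k_a)_e^2,\qquad z_e^2=\psi(y)^2\sum_a(\nabla\chi_a)_e^2 .
$$
Lemma 1, applied to $c'$, gives $\sum_ec'_ez_e^2\le Q$. The identity $\nabla k_a=\chi_a(x)\nabla\psi+\psi(y)\nabla\chi_a$ gives $r_e\le|\nabla\psi_e|+z_e$. Since $|\nabla k_a|\le1$, it also gives $r_e^2\le|\nabla\psi_e|+r_ez_e$, and so $r_e^2\le2|\nabla\psi_e|+z_e^2$.

We have $\sum_ec'_e((\nabla\psi_e)^2-r_e^2)=Q$. Use the second bound on $r_e$ where $|\nabla\psi_e|>4$, and the first elsewhere. This yields
$$
\tfrac12\sum_{|\nabla\psi_e|>4}c'_e(\nabla\psi_e)^2\le2Q+2\sqrt{2n\Delta Q}\le5n.
$$

Finally, $n/2\le\sum_av(x_a)=\sum_ec'_e\nabla\psi_e\nabla v_e$. Split the last sum into the edges with $|\nabla\psi_e|>4$, the other edges with $|\nabla v_e|>1/\Delta$, and the rest. With $H=\mathcal H_c(v)/L$, we obtain $n/2\le\sqrt{10nH}+4H+\sqrt{2nH}$. Thus $n\le CH$. ∎

Let $w:V\to[0,1]$, $\Omega=\{w>0\}$ and $B=\{w\ge1/2\}$. A *cell* of $(c,w)$ is a set $A\subseteq B$ that contains a vertex with $w>3/4$ and satisfies $c(A,B\setminus A)\le\Delta^{-3}$. Let $\mathsf m(c,w)$ be the largest number of disjoint cells.

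**Proposition 1.** *Let $T\subseteq\{w=1\}$. Call a vertex of $T$ exposed if it has a neighbor outside $\Omega$. Suppose that some vertex of $T$ is exposed and at most one is not. Then $T$ can be covered by sets $T_1,\dots,T_m$ such that*
$$
\prod_{i=1}^m\nu_c\{A:T_i\subseteq A\subseteq\Omega\}\ge e^{-Cn},
$$
*in each of the following two ways:*

*(i) with $n=|T|+\mathcal E_c(w)$ and $m\le Cn/L$;*

*(ii) with $n=|T|+\mathcal H_c(w)$ and $m\le2\mathsf m(c,w)-1+C\mathcal H_c(4w(1-w))/L$.*

*Proof.* Note that $L\le\mathcal E_c(w)\le\mathcal H_c(w)$, by (4).

*Marks.* For the current family of marks, write $K=(\mathcal L_\Omega+\pi_U)^{-1}$ and $g=K\pi_U$. Start with one mark at each vertex of $T$. While an exposed vertex $x$ has $g(x)<1/2$, add a mark at $x$.

The function $g$ minimizes $\mathcal E_c(\phi)+\sum_x\pi_U(x)(1-\phi(x))^2$ over functions vanishing outside $\Omega$, and the minimum is at most $\mathcal E_c(w)$. Each addition increases the minimum by $(1-g(x))^2/(1+K(x,x))\ge1/8$. So there are at most $8\mathcal E_c(w)$ additions. In case (ii), also add the marks of Lemma 2, of which there are at most $Cn/L$. In both cases $|U|\le Cn$.

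*Classes.* Put $K_{ab}=K(x_a,x_b)$. Starting from $U$, split a class in two whenever the $K$-weight between the two parts is less than $\kappa$. Doing this with $\kappa=\Delta^{-10}$ produces the *coarse* classes. Continuing with $\kappa=1/16$ produces the *fine* classes. If either partition has $m$ classes, then $\sum_IQ_I\le2\kappa(m-1)$. Hence at least $(m+1)/2$ classes are *good*, meaning that $Q_I\le4\kappa$.

Suppose that a good fine class $I$ has a mark at an exposed vertex $x$. Then $g_I(x)\ge1/4$, while $g_I$ vanishes at a neighbor of $x$. By (4),
$$
L/16\le\mathcal E_c(g_I)\le\langle g_I,\pi_I\rangle\le|I|.
$$
At most $Cn/L$ marks are not at exposed vertices. It follows that there are at most $Cn/L$ fine classes.

In case (ii), let $I$ be a good coarse class. On $B$ we have $g\ge\Delta^{-3}$ and $K(x,x)\le\Delta$. The second inequality of Lemma 1 shows that $\chi_I\notin[1/4,3/4]$ on $B$. The set $A_I=\{x\in B:\chi_I(x)>3/4\}$ contains the marks of $I$, because $g(1-\chi_I)\le Q_I$ at these marks. The first inequality of Lemma 1 gives
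$$
c(A_I,B\setminus A_I)\le4\Delta^6Q_I\le\Delta^{-3}.
$$
The sets $A_I$ are disjoint. Each is a cell unless all marks of $I$ have $w\le3/4$. Lemma 2(b), with $v=4w(1-w)$, bounds the number of such marks. So the number of coarse classes satisfies the bound in (ii).

*Loops.* Let the sets $T_i$ be the supports of the fine classes in case (i), and of the coarse classes in case (ii). Consider one such class $I$, with $k$ marks and $r$ fine classes. It suffices to prove that
$$
\nu_c\{A:\operatorname{supp}\pi_I\subseteq A\subseteq\Omega\}\ge e^{-C(k+rL)}. \tag{8}
$$
The singleton masses handle $k=1$. For $k\ge2$ we use the two-tree argument of [10].

A partition of $I$ into $h\ge2$ pieces has weight at least $\Delta^{-10}h$ between different pieces, counting ordered pairs. This weight is also at least $(h-r)/16$, which is at least $h/32$ when $h\ge2r$. Draw $2k-2$ independent samples, each equal to $(a,b)\in I^2$ with probability $K_{ab}/k$ and blank otherwise. The first $k-1$ samples form a spanning tree of $I$ with probability at least
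$$
32^{-k}\Delta^{-20r}\prod_{h=2}^k\frac hk\ge e^{-C(k+rL)},
$$
and the same holds independently for the last $k-1$.

The union of two spanning trees contains a connected spanning Eulerian multigraph, since the second tree can correct the degree parities of the first. A given closed walk of length $l$ is formed by distinct samples with probability at most $4^l$ times the product of its $K$-weights. Hence the closed walks of length at most $2k$ that cover $I$ have total weight at least $e^{-C(k+rL)}$.

Apply (6) with $v=\pi_U$ and $v'=\pi_{I'}/4$, and use inclusion–exclusion over $I'\subseteq I$. We obtain
$$
\sum_{l\ge1}\frac{4^{-l}}l\sum_{\{a_1,\dots,a_l\}=I}K_{a_1a_2}\cdots K_{a_la_1}
=\int_{\text{loops in }\Omega}e^{-\langle\pi_U,\ell\rangle}\prod_{a\in I}\big(e^{\ell_{x_a}/4}-1\big)\,d\mu .
$$
Since $e^{-z}(e^{z/4}-1)\le\frac12ze^{-z/2}\le1$ for $z\ge0$, the right side is at most the left side of (8). ∎

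### 3.3 Voltages across closed edges

In this subsection the edges are independent with probabilities $q$, where $p/2\le q\le1$. For a stopping set $F$, let $c_F$ be the network equal to $\omega$ on $F$ and to $q$ elsewhere.

On a given leaf, a *barrier* consists of two functions $w^\pm:V\to[0,1]$ with disjoint supports and a nonempty set $S$ of closed edges of $F$, each joining $\{w^+=1\}$ to $\{w^-=1\}$. Let $Y$ be the number of open edges of $F$ between the two supports, and put
$$
J=\rho q(S),\qquad\mathsf m=\sum_\pm\mathsf m(\rho q+\omega\mathbf 1_F,w^\pm),
$$
$$
\Theta=Y+\sum_\pm\Big(\rho\sum_{e\notin S}q_e\,\varrho(\nabla w^\pm_e)+\Delta^2\mathcal E_{c_F}(w^\pm)\Big).
$$

We shall use the following elementary bound. Let $J\ge1$, $j=\lceil J\rceil$ and $\rho\le1/6$. If numbers $x_e\in[0,1]$ have sum at least $J/\rho-1$, then
$$
\sum_{|X|=j}\prod_{e\in X}x_e\ge\frac{(J/\rho-1-j)^j}{j!}\ge(4\rho)^{-J}. \tag{9}
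$$

**Lemma 3.** *For $0<\sigma\le1/\Delta$ there is a function $Z_\sigma\ge0$ of the leaf, with $\mathbb EZ_\sigma\le4\sigma\,\mathbb Eq(F)$, such that every barrier satisfies*
$$
J\log\tfrac1\rho\le C\Big[J+\big(\mathsf m+\tfrac\Theta L\big)\log\tfrac1\sigma+\sigma\omega(F)\Big]+Z_\sigma. \tag{10}
$$
*For $\sigma_0=\Delta^{-128}$, every barrier also satisfies*
$$
J\log\tfrac1\rho\le C\Big[\sum_\pm\mathcal E_{\rho q+c_F}(w^\pm)+Y+\sigma_0\omega(F)\Big]+Z_{\sigma_0}. \tag{11}
$$

*Proof.* We perturb the law of the graph. Sample a configuration $H$ with probabilities $q$. Then take two independent Poisson samples of vertex sets, each with intensity $\sigma\nu_{\rho q+H}$, and call their unions red and blue. Among the open edges with $q_e<1$ that join a red vertex to a blue vertex, delete each independently with probability $1/2$. Let $\widehat{\mathbb P}$ be the law of the result, and set
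$$
Z_\sigma=\log^+\big(\widehat{\mathbb P}(\text{leaf})/\mathbb P(\text{leaf})\big).
$$
The leaf changes only if an open edge of $F(H)$ has a red endpoint. By (7), this has probability at most $4\sigma\mathbb Eq(F)$. Since $\log^+z\le(z-1)_+$, the bound on $\mathbb EZ_\sigma$ follows.

Fix a leaf and a barrier. By (4), $J+\Theta\ge\mathcal E_{\rho q}(w^+)\ge L\ge\log(1/\rho)$, so both claims are trivial if $J<1$. Otherwise, take $X\subseteq S$ with $|X|=j=\lceil J\rceil$. We bound from below the probability of reaching the leaf by deleting exactly $X$ within $F$.

The event that $H|_F$ equals $\omega|_F$ with $X$ opened has probability at least $\mathbb P(\text{leaf})\prod_{e\in X}q_e$. By Markov's inequality, with conditional probability at least $1/2$ the edges of $H$ outside $F$ contribute at most $2\sum_\pm\mathcal E_{c_F}(w^\pm)$ to $\sum_\pm\mathcal E_H(w^\pm)$.

For such an $H$, apply Proposition 1 to $\rho q+H$, the function $w^+$, and the endpoints of $X$ in $\{w^+=1\}$. Consider two events for the red sample.

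- For each $i$, it contains a set $A$ with $T_i\subseteq A\subseteq\operatorname{supp}w^+$. Increasing events of a Poisson process are positively correlated [16], so this has probability at least $(\sigma/2)^me^{-Cn}$.
- None of its sets that leave $\operatorname{supp}w^+$ contains an endpoint of an open edge of the leaf. By (7), this has probability at least $e^{-4\sigma\omega(F)}$.

These events are independent. Impose them, together with the analogous events for the blue sample and $w^-$. Then every edge of $X$ is eligible for deletion, and at most $Y$ other edges of $F$ are. So the leaf is reached with probability at least $2^{-j-Y}$.

Summing over $X$ with (9) gives
$$
J\log\tfrac1{4\rho}\le Z_\sigma+C\big(J+n+m\log\tfrac1\sigma+Y+\sigma\omega(F)\big),
$$
where $n$ and $m$ are upper bounds valid for both signs and all the above $X$ and $H$.

With Proposition 1(i) we may take $n\le C\sum_\pm\mathcal E_{\rho q+c_F}(w^\pm)$ and $m\le Cn/L$, which gives (11). With Proposition 1(ii) we may take $n\le C(J+\Theta)$ and $m\le C(\mathsf m+\Theta/L)$, because $4w^\pm(1-w^\pm)$ has zero gradient on $S$. This gives (10). ∎

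Call $F$ *saturated* if, on every leaf, $c_F(\partial A)<1$ implies $c_F(\partial A)=0$.

**Lemma 4.** *For every stopping set $F$ there is a set $F'\subseteq\{e\notin F:q_e<1\}$, determined by the leaf, such that $F\cup F'$ is a saturated stopping set and $\mathbb Eq(F')\le5\sigma_0\mathbb Eq(F)$.*

*Proof.* Starting from $V$, split a part in two whenever the $c_F$-weight between the two halves is less than one. Suppose that this ends with $m$ parts. Let $F'$ consist of the edges outside $F$ that join different parts, so that $q(F')\le m-1$. A cut of $c_{F\cup F'}$-weight less than one cannot split a part. All its edges therefore lie in $F\cup F'$, and its weight is zero.

If $m\ge2$, then (1) and (4) show that the edges between parts have $\rho q$-weight at least $mL/2$. Choose a union $A$ of parts whose boundary carries at least half of this weight. The barrier $w^+=\mathbf 1_A$, $w^-=\mathbf 1_{V\setminus A}$, $S=\partial A\cap F$ has $J\ge mL/4-m$ and $Y=0$. Its energies in (11) total at most $2J+4m$.

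For small $\rho$, (11) gives $J\le m+\sigma_0\omega(F)+Z_{\sigma_0}$. As $L\ge12$, we get $m\le\sigma_0\omega(F)+Z_{\sigma_0}$. Take expectations. ∎

The next estimate is the core of the argument. It controls gradients across closed edges, although these edges carry no energy.

**Proposition 2.** *Let $F$ be saturated and let $u:V\to\mathbb R$ be determined by the leaf. There is a function $\tilde u$, also determined by the leaf, such that $\tilde u-u$ is constant on each component of $c_F$ and*
$$
\mathbb E\sum_{e\in F}q_e|\nabla\tilde u_e|\log(1+|\nabla\tilde u_e|)\le C_\rho\,\mathbb E\big[q(F)+\mathcal E_{c_F}(u)\big].
$$

*Proof.* Choose the constants on the components so as to minimize $\sum_eq_e|\nabla\tilde u_e|$. Fix a leaf, and put
$$
d_e=|\nabla\tilde u_e|,\qquad M=q(F)+\omega(F)+\mathcal E_{c_F}(u).
$$
We may assume $M>0$.

*Step 1: moderate gradients.* Let $n(r)=q\{e:d_e\ge r\}$ for $r\ge1$. Take independent uniform variables $\alpha\in[0,2\pi/r]$ and $\beta\in[0,2\pi]$, and define
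$$
w^\pm=\min\{1,(\pm4\cos(\alpha\tilde u+\beta)-1)_+\}.
$$
An edge with $d_e\ge r$ joins $\{w^+=1\}$ to $\{w^-=1\}$ with probability at least $1/C$. Among these edges, those that are not closed edges of $F$ have $q$-weight at most $M/r^2$. So either $n(r)\le M/r^2$, or some choice of $\alpha,\beta$ gives a barrier with $q(S)\ge(n(r)-M/r^2)/C$.

We always have $|\nabla w_e^\pm|\le C\min\{1,d_e/r\}$ and $Y\le CM/r^2$. Thus (11) yields
$$
n(r)\le\frac C{\log(1/\rho)}\,\frac1{r^2}\int_1^rz\,n(z)\,dz+C_\rho\big(M/r^2+\sigma_0M+Z_{\sigma_0}\big).
$$
Divide by $Mr^{-3/2}+\sigma_0M+Z_{\sigma_0}$ and take the supremum over $r$, which is finite. For small $\rho$ the integral term is absorbed, and we get
$$
n(r)\le C_\rho\big(Mr^{-3/2}+\sigma_0M+Z_{\sigma_0}\big). \tag{12}
$$

*Step 2: choice of two scales.* For $k\ge0$ put
$$
\Delta_k=\Delta^{2^k},\qquad M_k=\sum_{\Delta_k\le d_e<\Delta_{k+1}}q_ed_e,\qquad M_*=\max_k4^kM_k,
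$$
and let $k$ attain the maximum. If $k\le5$, then (12) gives
$$
M_*\le C_\rho\big(M\Delta^{-1/2}+\Delta^{64}Z_{\sigma_0}\big). \tag{13}
$$
It remains to treat the case $k\ge6$ and $M_*\ge M\Delta^{-1/2}$.

Define $h(r)=\sum_eq_e\min\{r,d_e,\Delta d_e^2/r\}$, and sum $h(r)$ over the powers of two $r\ge\Delta_{k-1}$. Each edge contributes at most $CLq_ed_e$. By the maximality of $k$, the edges with $d_e\ge\Delta_{k-2}$ contribute at most $CLM_k$ in total. The other edges contribute at most
$$
\frac{2\Delta}{\Delta_{k-1}}\big(\Delta^2M+2\Delta_{k-2}M_*\big)\le M_k.
$$
Each of the intervals $[\Delta_{k-1},\Delta_k/8]$ and $[16\Delta_{k+1},\Delta_{k+2}]$ contains at least $2^kL/C$ powers of two. We can therefore choose $r$ in the first and $P$ in the second with
$$
h(r)+h(P)\le C2^{-k}M_k. \tag{14}
$$

*Step 3: a barrier with small $\Theta$.* Let $\varphi$ be the $P$-periodic function that rises linearly from $0$ to $1$ on $[r,2r]$, equals $1$ on $[2r,P/8]$, falls linearly to $0$ on $[P/8,P/4]$, and vanishes on the rest of the period. Put $w^\pm=\varphi(\pm(\tilde u-\beta))$, with $\beta$ uniform in $[0,P]$.

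Call an edge *split* if its endpoints can be named $x,y$ so that $w^+(x)=w^-(y)=1$ and $\tilde u(x)>\tilde u(y)$. Let $S$ be the set of split closed edges of $F$. Averaging over $\beta$ gives three estimates.

First, an edge with $\Delta_k\le d_e<\Delta_{k+1}$ is split with probability at least $(d_e-4r)/P\ge d_e/(2P)$.

Second, $\mathbb E_\beta(\nabla w_e^\pm)^2\le Cd_e^2/(rP)$. The same bound holds for the probability that $e$ joins the two supports, since this requires $d_e\ge2r$ and has probability at most $2d_e/P$.

Third,
$$
\mathbb E_\beta\big[\varrho(\nabla w_e^\pm);\,e\text{ not split}\big]\le\frac CP\sum_{z\in\{r,P\}}\min\{z,d_e,\Delta d_e^2/z\}.
$$
This is trivial if $d_e\ge P/16$. A shorter edge meets at most one of the two ramps of $\varphi$. On the wide ramp, $|\nabla w_e^\pm|\le8d_e/P$. On the narrow ramp, $|\nabla w_e^\pm|\le\min\{1,d_e/r\}$, and the edge is split unless $\tilde u$ at one of its endpoints is within $2r$ of $\beta+P\mathbb Z$. That event has probability at most $8r/P$.

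Since $M\le\Delta^{1/2}4^kM_k$ and $k\ge6$, we have $C\Delta^2M/r\le\rho2^{-k}M_k$. Split edges outside $S$ satisfy $q_e\le(c_F)_e$, so the second estimate covers them. Together with (14), this gives
$$
\mathbb E_\beta J\ge\frac{\rho M_k}{3P},\qquad\mathbb E_\beta\Theta\le C2^{-k}\frac{\rho M_k}P.
$$
Taking the expectation of a linear combination of $J$ and $\Theta$, we can fix $\beta$ such that
$$
J\ge\frac{\rho M_k}{6P},\qquad\Theta\le C2^{-k}J. \tag{15}
$$

*Step 4: there are few cells.* We claim that $\mathsf m\le C\Theta/L$. By symmetry, it suffices to consider $w=w^+$. Let $A$ be a cell of $(\rho q+\omega\mathbf 1_F,w)$, and let $\Theta_A$ be the contribution to $\Theta$ of the edges touching $A$. An edge touches at most two disjoint cells, so it suffices to rule out $\Theta_A<L/1000$.

Let $\zeta:[0,1]\to[0,1]$ be $8$-Lipschitz, equal to $1$ on $[5/8,3/4]$, and zero outside $(1/2,1)$. The function $\zeta(w)\mathbf 1_A$ vanishes at the endpoints of $S$, and
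$$
\mathcal H_{\rho q}(\zeta(w)\mathbf 1_A)\le64\Theta_A+\Delta^{-3}<L/4.
$$
By (5), no vertex of $A$ has $w\in[5/8,3/4]$.

Put $A'=A\cap\{w>3/4\}$, which is nonempty. Every edge of $\partial A'$ either joins $A$ to $B\setminus A$ or has $|\nabla w_e|\ge1/8$. Hence
$$
c_F(\partial A')\le\Delta^{-2}+64\Delta^{-2}\Theta_A<1,\qquad\rho q(\partial A'\setminus S)\le\Delta^{-3}+8\Theta_A<L/2.
$$
By saturation, $A'$ is a union of components of $c_F$. By (1) and (4), $\rho q(\partial A')\ge L$, so more than half of the weight of $\partial A'$ lies in $S$. On each of these edges, $\tilde u$ is strictly larger at the endpoint in $A'$. Lowering $\tilde u$ slightly on $A'$ therefore decreases $\sum_eq_ed_e$. This contradicts the choice of $\tilde u$ and proves the claim.

*Step 5: conclusion.* Apply (10) with $\sigma_k=\Delta_{k+2}^{-2}$. We have $\log(1/\sigma_k)=2^{k+3}L$ and $\sigma_kM\le J$. By (15) and Step 4,
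$$
J\log(1/\rho)\le CJ+Z_{\sigma_k}.
$$
For small $\rho$ this gives $J\le Z_{\sigma_k}$, and so $M_*\le6\rho^{-1}4^k\Delta_{k+2}Z_{\sigma_k}$. Sum the expectations of these bounds over $k\ge6$ and include (13). The result is
$$
\mathbb EM_*\le C_\rho\Delta^{-1/2}\,\mathbb EM.
$$

The edges with $d_e\ge\Delta$ contribute at most $C\sum_k2^kLM_k\le CLM_*$ to the sum in the statement. By (12), the other edges of $F$ contribute at most $C_\rho(M+\Delta^2Z_{\sigma_0})$. Taking expectations completes the proof. ∎

### 3.4 Deciding connectivity

We return to the probabilities $p$ and fix $s\ne t$. The event $s\leftrightarrow t$ must be decided before resistances can be averaged, and we do this while leaving most of the randomness unused.

Write $\omega=\max\{\omega^1,\omega^2\}$, where $\omega^1$ and $\omega^2$ are independent samples with probabilities $p/2$ and $p/(2-p)$. Reveal $\omega^1$ and let $O$ be its set of open edges. Repeat the following round until $O$ connects $s$ to $t$.

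> Among the sets $A$ with $s\in A$, $t\notin A$ and $\partial A\cap O=\emptyset$, choose by a fixed rule one that minimizes $p(\partial A)$. Reveal $\omega^2$ on $\partial A$. If no edge of $\partial A$ is open, stop. Otherwise add its open edges to $O$.

The procedure terminates and decides whether $s\leftrightarrow t$. Let $F_0$ be the set of edges on which $\omega^2$ was revealed.

**Proposition 3.** *We have $\mathbb E\,p(F_0)\le4e^{-L}$ and $\mathbb P(s\not\leftrightarrow t)\le e^{-L}$.*

*Proof.* Let $\mathcal A_e$ be the event that there is a set $A$, with $s\in A$, $t\notin A$ and $e\in\partial A$, such that:

- $\omega^1(\partial A)=0$ and $\omega^2(\partial A)\le2p(\partial A)$;
- every bipartition of $A$, and of $V\setminus A$, has weight at least $\rho$ in the network $\rho p/2+\rho\omega^2+\omega^1$.

Each set chosen by the procedure has the second property. Indeed, let $\emptyset\ne A'\subseteq A\setminus\{s\}$. If no edge of $O$ joins $A'$ to $A\setminus A'$, minimality gives
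$$
p(A',A\setminus A')\ge p(\partial A')/2\ge1/(2\varepsilon).
$$
The same argument applies to $V\setminus A$. Given the history before a round, the inequality $\omega^2(\partial A)\le2p(\partial A)$ has probability at least $1/2$. Considering the first round that reveals $e$, we get $\mathbb P(e\in F_0)\le2\mathbb P(\mathcal A_e)$.

Now fix $\omega^2$ and perform an auxiliary experiment. Sample $H$ with probabilities $p/2$, and put $c=\rho p/2+\rho\omega^2+H$. Independently choose a red set containing $s$ and a blue set containing $t$, according to the corresponding restrictions of $\nu_c/2$. These are probability measures by (7). Let $X$ be the set of edges of $H$ that join the two sets, and let $\widehat H=H\setminus X$.

Fix a configuration $\omega^1\in\mathcal A_e$ with witness $A$, and put $J=\rho p(\partial A)/2\ge L$. Suppose that $H$ is obtained from $\omega^1$ by opening $e$ and $\lceil J\rceil$ other edges of $\partial A$. Then $\mathcal H_c(\mathbf 1_A)\le8J$ and $\mathsf m(c,\mathbf 1_A)=1$.

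Apply Proposition 1(ii), with $T$ consisting of $s$ and the endpoints in $A$ of the opened edges. It gives $m=1$. So, with probability at least $e^{-CJ}$, the red set contains $T$ and lies in $A$. The same holds for the blue set and $V\setminus A$. When both happen, $\widehat H=\omega^1$. By (9), for small $\rho$,
$$
\mathbb E\left[\frac{\mathbf 1\{e\in X\}}{|X|};\,\widehat H=\omega^1\right]\ge\mathbb P(\omega^1)\,\frac{p_e}2\,(4\rho)^{-J}e^{-CJ}\ge\mathbb P(\omega^1)\,\frac{p_e}2\,e^L,
$$
where the ratio is zero if $X$ is empty.

The sum of the left side over $e$ and $\omega^1$ is at most one. Hence $\sum_ep_e\mathbb P(\mathcal A_e)\le2e^{-L}$, which proves the first claim. If $s\not\leftrightarrow t$, then $F_0$ contains a cut, so $p(F_0)\ge1/\varepsilon\ge4$. The second claim follows from Markov's inequality. ∎

### 3.5 From the expected network to the sampled graph

Condition on $\omega^1$. Until stated otherwise, all expectations are conditional. The variables $\omega_e$ are independent with means $q_e=\mathbb E[\omega_e\mid\omega^1]\ge p_e/2$. The set $F_0$ is a stopping set, and $q\le p$ on $F_0$.

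Let $0<\eta\le\sqrt\varepsilon/2$, and let $\gamma>0$ be a parameter that will tend to zero. On the event $s\leftrightarrow t$, let $O$ be the final set of known open edges. Let $c^\infty$ equal $1$ on $O$ and $(1-\eta)q$ elsewhere. For $\delta>0$, define
$$
b_e=(1-\eta-\gamma)q_e-\omega_e,\qquad\Phi_\delta(f)=\mathcal E_{c^\infty}(f)-\sum_{e\notin O}b_e\big(|\nabla f_e|-\delta\big)_+^2,
$$
$$
R(\delta)=\max_{f:\,f(t)=0}\{2f(s)-\Phi_\delta(f)\}.
$$
An edge outside $O$ has differential conductance $(1-\eta)q_e$ below voltage $\delta$, and $\omega_e+\gamma q_e$ above it. Thus $\Phi_\delta$ is continuously differentiable and strictly convex on $\{f(t)=0\}$.

Let $f$ be the maximizer. Truncation shows that $0\le f\le f(s)$. The path in $O$ gives $\Phi_\delta(f)\ge f(s)^2/N$, so $f(s)\le2N$. Put
$$
F_\delta=\{e\notin O:|\nabla f_e|>\delta\},\qquad\varsigma_e=\operatorname{sign}(\nabla f_e)\mathbf 1_{F_\delta}(e),\qquad\Lambda(g)=\sum_eb_e\varsigma_e\nabla g_e .
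$$
Let $c$ equal $\omega+\gamma q$ on $F_\delta$ and $c^\infty$ elsewhere. The optimality condition is
$$
\sum_ec_e\nabla f_e\nabla g_e+\delta\Lambda(g)=g(s)-g(t)\qquad\text{for all }g. \tag{16}
$$
Define $u$ by $u(t)=0$ and $\sum_ec_e\nabla u_e\nabla g_e=\Lambda(g)$ for all $g$. Put $\Gamma=\mathcal E_c(u)=\Lambda(u)$. On the event $s\not\leftrightarrow t$, set $F_\delta=\emptyset$ and $R=u=\Gamma=0$.

Condition (16) is sufficient for optimality, and it involves no state outside $F=F_0\cup F_\delta$. So $F$ is a stopping set, and its leaf determines $u$.

For each sign pattern, the solution of (16) is affine in $\delta$ and has that pattern on an interval of values of $\delta$. Hence $f$ is continuous and piecewise affine in $\delta$, with derivative $-u$. By the envelope theorem, $R'(\delta)=-2\sum_{e\notin O}b_e(|\nabla f_e|-\delta)_+$. Therefore, except at finitely many points,
$$
R''(\delta)=2\Gamma+2\sum_{e\in F_\delta}b_e. \tag{17}
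$$
Since $F$ and $F_0$ are stopping sets,
$$
\mathbb E\sum_{e\in F_\delta}b_e\le\mathbb Eq(F_0)-\eta\,\mathbb Eq(F\setminus F_0). \tag{18}
$$

We shall show that the negative term in (18) compensates for $\mathbb E\Gamma$. To do so, we first represent the centered part of $\Lambda$ by a small flow.

Let $\alpha_{ee'}$ be the voltage across $e$, in the network $q$, caused by a unit current between the endpoints of $e'$. This array is symmetric, and
$$
|\alpha_{ee'}|\le2\varepsilon,\qquad\sum_{e'}q_{e'}\alpha_{ee'}^2\le2\varepsilon,\qquad\sum_{e'}q_{e'}\alpha_{ee'}\nabla g_{e'}=\nabla g_e .
$$
Put $X_{e'}=\sum_{e\in F\setminus F_0}\alpha_{ee'}\varsigma_e(\omega_e-q_e)$.

**Lemma 5.** $\ \sum_{e}q_e\,\mathbb E\big[\cosh(X_e/\sqrt{2\varepsilon})-1\big]\le3\,\mathbb Eq(F)$.

*Proof.* Condition on the leaf of $F_0$, which we may assume has $s\leftrightarrow t$. In the spirit of McDiarmid [15], give each edge outside $F_0\cup O$ two states, $\omega_e^+$ and $\omega_e^-$. Use the first in $\Phi_\delta$ for positive voltage and the second for negative voltage.

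A *pattern* specifies the signs $\varsigma_e$ of these edges, and a state $x_e$ for each edge with nonzero sign. Call it consistent if the corresponding equation (16) has a solution with those signs. By uniqueness of the maximizer, each pair $(\omega^+,\omega^-)$ satisfies $x_e=\omega_e^{\varsigma_e}$ for exactly one consistent pattern. Hence, for arbitrary laws $Q_e^\pm$ on $\{0,1\}$,
$$
\sum_{\text{consistent patterns}}\ \prod_{\varsigma_e\ne0}Q_e^{\varsigma_e}(x_e)=1.
$$
In the original model, a consistent pattern has probability $\prod_{\varsigma_e\ne0}\mathbb P(\omega_e=x_e)$.

Take for $Q_e^\pm$ the exponential tilts of the law of $\omega_e$ with parameters $\pm\alpha_{ee'}/\sqrt{2\varepsilon}$, and then the opposite tilts. Since $\log\mathbb Ee^{z(\omega_e-q_e)}\le q_ez^2$ for $|z|\le1$, we obtain
$$
\mathbb E\big[e^{-\mathcal V_{e'}}\cosh(X_{e'}/\sqrt{2\varepsilon})\big]\le1,\qquad\mathcal V_{e'}=\frac1{2\varepsilon}\sum_{e\in F}q_e\alpha_{ee'}^2\le1.
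$$
Thus $\mathbb E[\cosh(X_{e'}/\sqrt{2\varepsilon})-1]\le3\,\mathbb E\mathcal V_{e'}$. Finally, $\sum_{e'}q_{e'}\mathcal V_{e'}\le q(F)$. ∎

**Lemma 6.** *Fix $\delta_0>0$. There is a constant $C_\rho$, independent of $\eta$, such that as $\gamma\to0$, uniformly in $\delta\ge\delta_0$,*
$$
\mathbb E\Gamma\le C_\rho\varepsilon\,\mathbb Eq(F)+C_\rho e^{2/\sqrt\varepsilon}\,\mathbb Eq(F_0)+o(1).
$$

*Proof.* Let $\bar F=F\cup F'$ be given by Lemma 4. Conditioning on the leaf of $F$ shows that
$$
\mathbb E\mathcal E_{c_{\bar F}}(u)=\mathbb E\mathcal E_{c_F}(u)\le2\mathbb E\Gamma.
$$
Let $\beta\in(0,1)$ be a constant to be chosen, and apply Proposition 2 to $\bar F$ and $\beta u/\sqrt\varepsilon$. After rescaling, we obtain $\tilde u$ such that $y_e=\beta|\nabla\tilde u_e|/\sqrt\varepsilon$ satisfies
$$
\mathbb E\sum_{e\in\bar F}q_ey_e\log(1+y_e)\le C_\rho\big(\mathbb Eq(F)+\beta^2\varepsilon^{-1}\mathbb E\Gamma\big). \tag{19}
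$$

Work on the event $s\leftrightarrow t$. The gradient of $g=\tilde u-u$ is supported on the closed edges of $\bar F$. In particular, it vanishes on $O$, so $g(s)=g(t)$. Put $\kappa_e=c_e\nabla f_e/(\delta q_e)$ on the closed edges of $\bar F$, and $\kappa_e=0$ elsewhere. Then (16) gives
$$
\Gamma=\Lambda(\tilde u)+\sum_eq_e\kappa_e(\nabla\tilde u_e-\nabla u_e).
$$
Here $|\kappa_e|\le2N\gamma/\delta$ on $F_\delta$, and $|\kappa_e|\le1$ on $\bar F\setminus F_\delta\subseteq F_0\cup F'$.

By the definition of $X$, for small $\gamma$ we can rewrite this as
$$
\Gamma=\sum_eq_e(\theta_e-X_e)\nabla\tilde u_e-\sum_eq_e\kappa_e\nabla u_e,\qquad|\theta|\le\sqrt\varepsilon\,\mathbf 1_{\bar F}+2\cdot\mathbf 1_{F_0\cup F'}.
$$
We bound the terms in turn.

By Cauchy–Schwarz with weights $c$, the last sum is at most $\Gamma/8+Cq(F_0\cup F')+o(1)$ in absolute value.

Outside $\bar F$ we have $\nabla\tilde u=\nabla u$ and $c\ge q/2$. These edges contribute at most $\Gamma/8+C\sum_eq_eX_e^2$ to the first sum. Lemma 5 gives $\mathbb E\sum_eq_eX_e^2\le C\varepsilon\,\mathbb Eq(F)$.

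On $\bar F$, use Young's inequality $xy\le e^x+y\log(1+y)$ with $y=y_e$. Apply it once with $x=|X_e|/\sqrt{2\varepsilon}$ and once with $x=|\theta_e|/\sqrt{2\varepsilon}$. By Lemma 5 and (19), the expected contribution of $\bar F$ is at most
$$
C_\rho\beta\,\mathbb E\Gamma+\frac{C_\rho\varepsilon}\beta\Big(\mathbb Eq(F)+e^{2/\sqrt\varepsilon}\,\mathbb Eq(F_0\cup F')\Big).
$$

Choose $\beta$ with $C_\rho\beta\le1/4$ and absorb the terms in $\mathbb E\Gamma$. By Lemma 4, $e^{2/\sqrt\varepsilon}\mathbb Eq(F')\le\varepsilon\,\mathbb Eq(F)$ when $c_0$ is small. This proves the lemma. ∎

*Proof of Theorem 1.* Proposition 3 gives the connectivity estimate. Take $\eta=C_\rho\varepsilon$, with the constant of Lemma 6. This is allowed when $c_0$ is small. By (17), (18) and Lemma 6, for all but finitely many $\delta\ge\delta_0$,
$$
\mathbb ER''(\delta)\le C_\rho e^{2/\sqrt\varepsilon}\,\mathbb Ep(F_0)+o(1).
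$$

Put $\bar R=R_q(s,t)/(1-\eta)$. Since $c^\infty\ge(1-\eta)q$, the unit current in $c^\infty$ has all voltages at most $\bar R$. So, for $\delta\ge\bar R$, the function $R(\delta)$ is constant and at most $\bar R$. Integrating twice gives
$$
\mathbb ER(\delta_0)\le\bar R+C_\rho\bar R^2e^{2/\sqrt\varepsilon}\,\mathbb Ep(F_0)+o(1).
$$
On the other hand, for every $g$,
$$
\Phi_\delta(g)\le\mathcal E_\omega(g)+2\delta\sum_eq_e|\nabla g_e|+\gamma\mathcal E_q(g).
$$
Test with the unit current potential of $\omega$, and let first $\gamma$ and then $\delta_0$ tend to zero. Returning to unconditional notation, we have proved
$$
\mathbb E[R_\omega(s,t);\,s\leftrightarrow t\mid\omega^1]\le\bar R+C_\rho\bar R^2e^{2/\sqrt\varepsilon}\,\mathbb E[p(F_0)\mid\omega^1]. \tag{20}
$$

We now average over $\omega^1$. Since $\bar R\le4R_p(s,t)$ and $D\le\varepsilon e^{L/2}$, we have $\bar R^2\le16\varepsilon e^{L/2}R_p(s,t)$. By Proposition 3, the second term in (20) has mean at most $\varepsilon R_p(s,t)$ when $c_0$ is small.

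For the first term, work on the orthogonal complement of the constants and write $\mathcal L_p^{-1/2}\mathcal L_q\mathcal L_p^{-1/2}=I+\Xi$. Then $I+\Xi\succeq I/2$ and $\mathbb E\Xi=0$. The variables $q_e$ are independent with variances at most $p_e$, so $\mathbb E\Xi^2\preceq\varepsilon I$. The inequality $(I+\Xi)^{-1}\preceq I-\Xi+2\Xi^2$ now gives $\mathbb ER_q(s,t)\le(1+2\varepsilon)R_p(s,t)$. As $\rho$ is an absolute constant, the upper bound in (2) follows.

For the remaining claims, let $h$ be the $p$-harmonic function with $h(s)=1$ and $h(t)=0$, and put $\xi=R_p(s,t)\mathcal E_\omega(h)$. Then $\mathbb E\xi=1$. Since $(\nabla h_e)^2\le\varepsilon\mathcal E_p(h)$, we also have $\operatorname{Var}\xi\le\varepsilon$. On $s\leftrightarrow t$,
$$
R_\omega(s,t)/R_p(s,t)\ge1/\xi\ge2-\xi.
$$
Moreover, $\mathbb E[2-\xi;\,s\leftrightarrow t]\ge1-2\mathbb P(s\not\leftrightarrow t)$. This proves the lower bound in (2). It also shows that the nonnegative variable $(R_\omega/R_p-2+\xi)\mathbf 1\{s\leftrightarrow t\}$ has mean $O(\varepsilon)$. Together with $\mathbb E|\xi-1|\le\sqrt\varepsilon$, this proves (3). ∎

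*Proof of Theorem 2.* A vertex outside $G^*$ is disconnected from at least half of the vertices. Theorem 1 and Markov's inequality give the first claim. For every pair $s\ne t$,
$$
\big|R_\omega\mathbf 1\{s,t\in G^*\}-R_p\big|\le|R_\omega-R_p|\,\mathbf 1\{s\leftrightarrow t\}+R_p\,\mathbf 1\{s\notin G^*\text{ or }t\notin G^*\},
$$
where all resistances are between $s$ and $t$, and $\infty\cdot0=0$. Summing over pairs and using (3), we get
$$
\mathbb E\left|\frac{|G^*|^2}{N^2}R^{\rm ave}(G^*)-R^{\rm ave}(p)\right|\le C_\rho\sqrt\varepsilon\,R^{\rm ave}(p).
$$
Since $\mathbb E(1-|G^*|/N)\le2e^{-c_0/\varepsilon}$, two applications of Markov's inequality complete the proof. ∎

## 4 Examples

**Sparse graphons.** Let $W$ be a measurable graphon with infimum $\eta_W>0$ and degree function $d$. Take independent uniform points $X_i$ and put $p_{ij}=\alpha_NW(X_i,X_j)$, where $\alpha_N\le1$ and $N\alpha_N\to\infty$. Comparison with the complete graph allows $\varepsilon=D=2/(N\alpha_N\eta_W)$.

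The weighted graph $(W(X_i,X_j))$ can be treated as in [1]. After division by $N$, its degrees and nonzero Laplacian eigenvalues are at least $\eta_W$. By the Wielandt–Hoffman theorem, the normalized eigenvalues and the ordered normalized degrees have mean squared difference at most $1/N$. The law of large numbers and Theorem 2 then give
$$
N\alpha_N\,R^{\rm ave}(G^*)\longrightarrow\int_0^1\frac{dx}{d(x)}\qquad\text{in probability.}
$$

**Spatial networks.** Take a connected base graph whose resistances are at most $R_0\ge1$. Replace each vertex by a block of $n\ge k$ vertices, and join vertices in the same or adjacent blocks with probability $k/n$. Spreading currents uniformly over the blocks shows that we may take $\varepsilon=3/k$ and $D=3R_0/k$. The theorems therefore apply as soon as $k\ge C\log(eR_0)$.

For cubic tori of fixed dimension at least three, $R_0$ is bounded, and a large constant degree suffices. For square tori, $R_0=O(\log N)$, and $k\ge C\log\log N$ suffices. In the latter case, taking $n=2k$ and $k$ of order $\log\log N$ gives expected networks whose largest resistances tend to infinity.

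**Optimality of the assumption.** Arrange $\ell=\lceil e^{3k}\rceil$ blocks of $k$ vertices in a line. Use probability $1$ inside each block and probability $1/k$ between consecutive blocks. We may take $\varepsilon=3/k$ and $D=3\ell/k$, so $\varepsilon\log(eD/\varepsilon)\le10$ for large $k$. The cut between two consecutive blocks has weight $k$, and hence $R^{\rm ave}(p)\ge\ell/(Ck)$.

These cuts are independently empty in $G$, each with probability at least $e^{-2k}$. With probability tending to one, every component therefore has at most $e^{5k/2}$ blocks. On this event,
$$
R^{\rm ave}(G^*)\le2e^{5k/2}=o\big(R^{\rm ave}(p)\big).
$$
Thus both theorems fail if the bound $c_0$ in Definition 2.1 is replaced by $10$, even though $\varepsilon\to0$.

## 5 Conclusion and future work

We have shown that the expected network approximates the pairwise resistances of a sampled graph, and the average effective resistance of its whole largest component, whenever $\varepsilon\log(eD/\varepsilon)$ is below an absolute constant. This addresses, for the average effective resistance, the sparse problem raised in [1], and it includes models with no spectral gap.

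Several questions remain. The assumption is optimal in terms of $\varepsilon$ and $D$, but it need not be necessary for a given model, and we expect that the factor $\log\log N$ can be removed on the square torus. We do not know whether the rate $\sqrt\varepsilon$ in Theorem 2 can be improved under natural conditions that make the pairwise errors average out. Finally, higher inverse moments of the Laplacian spectrum put more weight on weakly attached pieces, and they are not covered by our results.
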